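# Labels Match Mistakes: An Area Law for Active Logistic Regression with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the label complexity of active learning for homogeneous linear classifiers can be read off from passive learning. Suppose the inputs are mean-zero log-concave or uniform on a sphere, the labels are noiseless or well-specified logistic with known signal strength at least one, and the target direction lies in any known connected set. Then the number of labels needed to reach excess error $\varepsilon$ with probability $3/4$ equals the least worst-case *area under the learning curve* of a passive learner that reaches $\varepsilon$.

The equality holds up to universal constant factors in the count and in $\varepsilon$. It applies to pools with order $1/(\mathrm{err}^*+\varepsilon)$ unlabeled points per label, where $\mathrm{err}^*$ is the Bayes error. For disconnected sets it holds up to an additive $O(\log(1/\varepsilon))$. A larger pool of $N$ points gains at most a further constant factor if the labels are noiseless, or if $\log^4N$ is below the effective dimension of the problem ($\log N$ suffices for Gaussian inputs).

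As consequences we obtain tight label complexities for sparse classifiers and for power-law spectra at all these noise levels. The results are information-theoretic, and we make no claim of computational efficiency.

## 1. Introduction

An active learner chooses which points to label, and a passive learner receives random ones. Two kinds of gain are known for linear classifiers on the sphere in $\mathbb R^d$. Without noise, the cost of reaching error $\varepsilon$ falls from $d/\varepsilon$ labels to about $d\log(1/\varepsilon)$ (Freund et al., 1997; Balcan & Long, 2013). With logistic noise, Mussmann & Dasgupta (2022) showed that for small $\varepsilon$ it falls only to $\mathrm{err}^*d/\varepsilon$. They concluded that one should look for the problems whose constants favor active learning.

This paper gives one formula that contains both answers and determines the gain for any structure placed on the target. After $t\ge d$ random labels on the sphere, the best passive error is about $\mathrm{err}^*+d/t$. Summing this until the excess error reaches $\varepsilon$ gives

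$$\sum_{t\le d/\varepsilon}\min\Big\{1,\ \mathrm{err}^*+\frac dt\Big\}\ \asymp\ \mathrm{err}^*\frac d\varepsilon+d\log\frac1\varepsilon .$$

The left side is the number of mistakes the passive learner makes if it predicts each label before seeing it. The right side is the active label complexity.

We prove that this is a general law. Let the target direction lie in any connected set $W$, let the inputs be mean-zero log-concave or uniform on a sphere, and let the labels be noiseless or logistic with known signal strength $\beta\ge1$. With a pool of the size given in the abstract, **the labels needed by the best active learner equal the mistakes made by the best passive learner**, up to universal constants in the count and the accuracy. The gain of active learning is thus the reciprocal of the *average* error along the passive learning curve. The inverse Bayes error is the case in which the curve has flattened.

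The proof passes through two entropy quantities, $T(\varepsilon)$ and $\Gamma(\varepsilon)$, defined in Section 4.3. Table 1 lists the four bounds.

*Table 1. Our bounds, with universal constants in the counts and in $\varepsilon$ suppressed. Success is required with probability $3/4$.*

| Sampling | Bound | Statement | Restriction |
|---|---|---|---|
| Adaptive | Lower | labels $\gtrsim\Gamma$ | pool not too large, if there is noise |
| Adaptive | Upper | labels $\lesssim\Gamma$ | $\gtrsim1/(\mathrm{err}^*+\varepsilon)$ pool points per label |
| Random | Lower | labels $\gtrsim T$, area $\gtrsim\Gamma$ | area loses $\log(2/\varepsilon)$ additively if $W$ is disconnected |
| Random | Upper | labels $\lesssim T$, area $\lesssim\Gamma$ | none |

There are three main difficulties. First, a class can be hard at different scales in different places, so no single worst-case learning curve describes it. We handle this by encoding each target by the shape of its own curve. Second, the active search must gain a constant amount of information per label for *every* posterior, or logarithms appear. Third, with noise, a large pool contains unusually informative points. We show that for Gaussian inputs these points add only $O(\log N)$ nats over the *entire run*, beyond a constant multiple of the ordinary rate.

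The paper contributes:

- The area law (Theorem 4.8), with constants that do not depend on the dimension, the class, the noise level or the input distribution.
- An information inequality for adaptive selection from a pool, valid for arbitrary finitely supported priors (Lemma 4.3).
- Tight label complexities for sparse targets and power-law spectra. For the latter, active learning improves the exponent of the scaling law until the excess error reaches the Bayes error, and improves only the constant afterwards.

Section 2 covers earlier work and Section 3 fixes the model. Section 4 states the results, Section 5 works out examples, and Sections 6 and 7 close the paper. All theorems are proved in the appendix.

## 2. Related work

Mussmann & Liang (2018) observed that the data efficiency of uncertainty sampling scales as the inverse error, and proved an asymptotic version for a two-stage algorithm. The closest work to ours is Mussmann & Dasgupta (2022). They give upper and lower bounds when the inputs are uniform on a sphere, every direction is a possible target, and the number of labels is large in terms of the other parameters. Sharp passive bounds for Gaussian inputs are given by Hsu & Mazumdar (2024) and Chen & Mazumdar (2026). Hanneke (2025) obtains a gain of the best-in-class error in the leading term for every VC class, in the worst case over distributions. There the rates are of order $1/\varepsilon^2$, and they do not determine the rates in our model.

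Sums of running errors have appeared before in *upper* bounds.

- Query by committee queries about as often as it errs (Freund et al., 1997). For halfspaces, that analysis needs a nearly uniform prior.
- Dasgupta et al. (2005) bound the labels and the mistakes of a perceptron variant by similar expressions.
- Disagreement-based methods pay the summed error times the disagreement coefficient, which grows with $d$ here (Dasgupta et al., 2007).
- Margin-based and confidence-rated methods avoid that coefficient at the price of logarithmic factors, given a worst-case bound on the error at each stage (Balcan et al., 2007; Zhang & Chaudhuri, 2014).

Tosh & Dasgupta (2017) analyze a Bayesian search, also with logarithmic factors. Hanneke (2012) converts passive learners into asymptotically better active ones in the realizable case. We know of no earlier two-sided equivalence between labels and mistakes for general classes of halfspaces.

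Several of our tools are classical. Metric entropy lower bounds active learning (Kulkarni et al., 1993). Local entropy governs passive estimation (Le Cam, 1973; Yang & Barron, 1999; Birgé, 2006). Haussler et al. (1994) relate cumulative mistakes to information, with a logarithmic gap in general.

Lemma 4.3 uses the symmetrized-divergence bound on information (Aminian et al., 2015) and a selection bound in the style of Russo & Zou (2016). Its treatment of large posterior eigenvalues is in the spirit of Eldan (2020). Related limits on adaptivity are known for sparse linear measurements (Arias-Castro et al., 2013) and for the spectrum of Gaussian bandit designs (Manikantan & Bhattacharjee, 2026).

For isotropic models with labels proportional to the dimension, see Cui et al. (2019) and Cui & Lu (2026). Sorscher et al. (2022) ask whether data selection can beat power-law scaling. Section 5 answers the active learning form of this question in our model.

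## 3. Setting

Let $d\ge5$. The input distribution $D$ on $\mathbb R^d$ is either isotropic log-concave or uniform on the sphere of radius $\sqrt d$. A mean-zero log-concave distribution with any nonsingular covariance reduces to the first case by a linear change of variables.

The target $w$ belongs to a nonempty set $W$ of unit vectors. For a signal strength $\beta\in[1,\infty]$, the label $y\in\{-1,1\}$ satisfies

$$p_w(x):=\Pr(y=1\mid x)=\sigma(\beta\,w\cdot x),\qquad \sigma(a)=1/(1+e^{-a}).$$

The value $\beta=\infty$ means $y=\mathrm{sign}(w\cdot x)$. We write $\eta=1/\beta$. Algorithms know $D$, $W$ and $\beta$, may be randomized, and may return any classifier. The model of Mussmann & Dasgupta (2022), with weight norm $M$ and input radius $r$, has $W=S^{d-1}$ and $\beta=Mr/\sqrt d$.

Let $\mathrm{err}_w(f)=\Pr(f(x)\ne y)$, and identify a vector with its linear classifier. The excess error is $\mathrm{exc}_w(f)=\mathrm{err}_w(f)-\mathrm{err}_w(w)$, and $\mathrm{err}^*=\sup_{w\in W}\mathrm{err}_w(w)$. An algorithm is **$\varepsilon$-accurate** if, for every $w\in W$, its output has excess error at most $\varepsilon$ with probability at least $3/4$.

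**Random sampling.** Let $n_{\rm ran}(\varepsilon)$ be the least number of i.i.d. labeled points with which some algorithm is $\varepsilon$-accurate. A passive learner produces a classifier $f_t$ from the first $t$ points, for each $t$. The optimal **area** is

$$A(\varepsilon)=\inf\ \sup_{w\in W}\ \sum_{t=0}^{n-1}\mathbb E\,\mathrm{err}_w(f_t),$$

where the infimum is over all $n\ge0$ and all passive learners for which $f_n$ is $\varepsilon$-accurate.

**Adaptive sampling.** The algorithm sees a pool of $N$ i.i.d. inputs. It labels at most $n$ distinct pool points, choosing each one from the whole pool and the earlier labels. For an integer $\rho\ge1$, let $n_{\rm ada}(\varepsilon,\rho)$ be the least $n$ for which some algorithm with $N=\rho n$ is $\varepsilon$-accurate.

The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Subscripted constants are fixed. We write $\asymp$ for equality up to universal constant factors.

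## 4. Results

We first describe the geometry of the model. We then give the lower bounds, the algorithms and the upper bounds, and finally combine them.

### 4.1. Bayes error

**Lemma 4.1.** *For every unit vector $w$, $\mathrm{err}_w(w)\asymp\eta$. In particular, $\mathrm{err}^*\asymp\eta$.*

Labels are uncertain in a band of width $\eta$ around the decision boundary, and this band has probability of order $\eta$.

### 4.2. Excess error and distance

For $r,\varepsilon>0$ define

$$g(r)=\frac{r^2}{\max(r,\eta)},\qquad r_\varepsilon=g^{-1}(\varepsilon)=\max(\varepsilon,\sqrt{\varepsilon\eta}).$$

For $a\ge1$ we have $a\,g(r)\le g(ar)\le a^2g(r)$.

**Lemma 4.2.** *For unit vectors $w\neq w'$ and any classifier $f$,*

$$\mathrm{exc}_w(w')\le C\,g(\|w-w'\|),\qquad \mathrm{exc}_w(f)+\mathrm{exc}_{w'}(f)\ge c\,g(\|w-w'\|).$$

### 4.3. Entropy and mutual information tools

A set is *$r$-separated* if its distinct points are more than $r$ apart. For $V\subseteq W$, let $H(V,r)$ be the logarithm of the largest size of an $r$-separated subset of $V$. Define $H_{\rm loc}(V,r)$ in the same way, using only subsets of diameter at most $4r$. Put

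$$T(V,\varepsilon)=\sup_{r\ge r_\varepsilon}\frac{H_{\rm loc}(V,r)}{g(r)},\qquad \Gamma(\varepsilon)=H(W,r_\varepsilon)+\eta\,T(W,\varepsilon).$$

We omit $V$ when $V=W$.

The size of the pool enters through

$$L=\begin{cases}\log(2N)&\text{for Gaussian inputs and inputs on the sphere,}\\ \log^4(2N)&\text{for other log-concave inputs.}\end{cases}$$

On the sphere we also consider *synthesized queries*, where the algorithm may query any point of the sphere, with repetition. This is the adaptive model of Mussmann & Dasgupta (2022). For it we set $L=d$.

**Lemma 4.3.** *Let $\beta<\infty$. Let $w$ have a finitely supported prior on unit vectors within distance $\theta>0$ of a fixed unit vector. For any adaptive algorithm with $n$ labels, the mutual information $I$ between $w$ and everything the algorithm sees satisfies*

$$I\le C\big(\beta^2\theta^2n+\beta\theta\sqrt{nL}\big)\le C'\big(\beta^2\theta^2n+L\big).$$

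A typical point near the boundary carries at most about $\beta^2\theta^2$ nats. The best point in a Gaussian pool can carry $\log N$ times as much, but only along a direction of large posterior variance. Such a query reduces that variance, and only $\theta^2$ variance is available in total.

### 4.4. Lower bounds

From here on, $0<\varepsilon\le1$.

**Theorem 4.4.** *Suppose an adaptive algorithm with $n\ge1$ labels from a pool of $N$ points is $\varepsilon$-accurate. Then*

$$\Gamma(C\varepsilon)\le Cn\log^2\Big(e+\mathrm{err}^*\frac Nn\Big).\tag{1}$$

*If $T(C\varepsilon)>0$, then also*

$$\Gamma(C\varepsilon)\le Cn\Big(1+\frac{L}{\varepsilon\,T(C\varepsilon)}\Big).\tag{2}$$

*Bound (2) holds for synthesized queries on the sphere as well.*

**Theorem 4.5.** *For every $W$,*

$$T(C\varepsilon)\le C\,n_{\rm ran}(\varepsilon),\qquad \Gamma(C\varepsilon)\le C\big(A(\varepsilon)+\log(2/\varepsilon)\big).$$

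*If $W$ is connected, the term $\log(2/\varepsilon)$ can be dropped.*

### 4.5. Algorithms for upper bounds

#### 4.5.1. Random sampling

Fix a maximal $r_\varepsilon$-separated subset of $W$. The intermediate classifiers are those of Weighted Majority over this subset (Littlestone & Warmuth, 1994). The final classifier is selected from it by pairwise robust tests.

#### 4.5.2. Adaptive sampling

The algorithm first locates the target to within order $\max(\varepsilon,\eta)$. If that is not accurate enough, it samples inside the noisy band. The first phase uses a prior. Appendix F removes the Bayesian assumption by drawing the prior at random from a suitable finite list. It also sets the budgets and the constant $c_1$.

> **Algorithm 1.**
>
> *Input:* a prior on a finite set $W'\subseteq W$, and the radius $r=\max(\varepsilon/c_1^2,\eta)$.
>
> 1. Find a smallest closed ball, with center $u\in W'$ and radius $R$, that has posterior mass at least $31/32$.
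> 2. If $R>r$, label the next pool point with $|u\cdot x|\le2R$, update the posterior, and go to step 1.
> 3. If $\varepsilon/c_1^2\ge\eta$, return $u$.
> 4. Otherwise, label fresh pool points with $|u\cdot x|\le3\eta$. Use pairwise robust tests to select among the targets within $2\eta$ of $u$.

### 4.6. Upper bounds

**Theorem 4.6.** *For every $W$, $\ n_{\rm ran}(C\varepsilon)\le C\,T(\varepsilon)$ and $A(C\varepsilon)\le C\,\Gamma(\varepsilon)$.*

**Theorem 4.7.** *For every $W$ and every $\rho\ge C/(\mathrm{err}^*+\varepsilon)$, $\ n_{\rm ada}(C\varepsilon,\rho)\le C\,\Gamma(\varepsilon)$.*

### 4.7. The area law

**Theorem 4.8.** *There is a universal constant $C$ such that the following hold in the setting of Section 3.*

*(a) If $W$ is connected and $\rho\ge C/(\mathrm{err}^*+\varepsilon)$, then*

$$n_{\rm ada}(C\varepsilon,\rho)\le C\,A(\varepsilon).$$

*For arbitrary $W$, the same holds with $A(\varepsilon)+\log(2/\varepsilon)$ in place of $A(\varepsilon)$.*

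*(b) For every $W$ and $\rho$,*

$$A(C\varepsilon)\le C\log^2(e+\rho\,\mathrm{err}^*)\;n_{\rm ada}(\varepsilon,\rho).$$

*(c) If an adaptive algorithm with $n$ labels is $\varepsilon$-accurate and $L\le\varepsilon\,n_{\rm ran}(C\varepsilon)$, then $A(C\varepsilon)\le Cn$.*

*Proof.* Part (a) follows from Theorems 4.5 and 4.7. Part (b) follows from Theorem 4.6 and (1). Part (c) follows from both bounds of Theorem 4.6 and (2). If an $\varepsilon$-accurate algorithm needs no labels, then $A(\varepsilon)=0$, so (b) and (c) hold trivially. Accuracy levels above $1$ need no labels. ∎

The logarithm in (b) is bounded by a universal constant at the smallest $\rho$ allowed in (a). It equals $1$ for every $\rho$ when the labels are noiseless. The quantity $\varepsilon\,n_{\rm ran}$ in (c) is what we call the effective dimension.

Since $W$ is arbitrary, the theorem also applies to individual learners. Take any passive learner and any horizon. Let $W$ be the set of targets on which it reaches excess error $\varepsilon$ with probability $3/4$ and has area at most $m$. By (a), a single adaptive algorithm reaches $C\varepsilon$ on all these targets with $C(m+\log(2/\varepsilon))$ labels.

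## 5. Examples

In this section $\varepsilon$ is below a small constant, and $\rho=\lceil C/(\mathrm{err}^*+\varepsilon)\rceil$ for a large constant $C$. The label counts follow from Theorems 4.4–4.7 and standard packing estimates. By (2), they remain correct for larger pools as long as $L\lesssim\varepsilon\,n_{\rm ran}(\varepsilon)$. For lower bounds on $T$ we use a consequence of Lemma A.3: an $r$-separated subset of diameter $O(r)$ and size $e^m$ gives $T(g(r))\gtrsim m/g(r)$.

**All directions.** At small scales, $H_{\rm loc}(r)\lesssim d$, this is attained in the sense above, and $H(r)\asymp d\log(1/r)$. Hence

$$n_{\rm ran}\asymp\frac d\varepsilon,\qquad n_{\rm ada}\asymp A\asymp d\log\frac1\varepsilon+\mathrm{err}^*\frac d\varepsilon .$$

On the sphere this also holds for synthesized queries. It recovers the rates of Mussmann & Dasgupta (2022), in probability rather than in expectation, without their $\log d$ gap or their conditions on the sample size.

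**Sparse targets.** Let $W$ be the set of $k$-sparse unit vectors, with $2\le k\le d$. Counting supports gives $H_{\rm loc}(r)\lesssim k\log(ed/k)$. Adding a Gilbert–Varshamov family of $(k-1)$-sparse perturbations to a basis vector gives a matching packing. Similarly, $H(r)\asymp k\log(ed/k)+k\log(1/r)$. Hence

$$n_{\rm ran}\asymp\frac{k\log(ed/k)}\varepsilon,\qquad n_{\rm ada}\asymp A\asymp k\log\frac{ed}k+k\log\frac1\varepsilon+\mathrm{err}^*\frac{k\log(ed/k)}\varepsilon .$$

Without noise, the cost of the support and the cost of precision add. With noise, pools of the sizes covered here cannot remove the factor $\log(ed/k)$ from the last term. For an efficient algorithm with polylogarithmic overhead under other noise models, see Zhang (2018).

**Power-law spectra.** Suppose the feature covariance has eigenvalues $i^{-2\gamma}$, the weights have norm at most $\sqrt2$, and the score has unit variance. After whitening,

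$$W=\Big\{w\in S^{d-1}:\ \sum_i i^{2\gamma}w_i^2\le2\Big\}.$$

Assume $d\ge\varepsilon^{-1/\gamma}$, and let constants depend on $\gamma>0$. The classical entropy bound for ellipsoids gives $H(r)\lesssim r^{-1/\gamma}$. Conversely, $W$ contains $\sqrt{1-s^2}\,e_1+sv$ for every unit vector $v$ supported on coordinates $2,\dots,\lfloor s^{-1/\gamma}\rfloor$. Taking $s=2r_\varepsilon$ gives a matching local packing. Therefore $T\asymp r_\varepsilon^{-1/\gamma}/\varepsilon$ and $\Gamma\asymp(\mathrm{err}^*+\varepsilon)T$, which gives:

| Regime | $n_{\rm ran}$ | $n_{\rm ada}\asymp A$ |
|---|---|---|
| $\varepsilon\ge\mathrm{err}^*$ | $\varepsilon^{-1-1/\gamma}$ | $\varepsilon^{-1/\gamma}$ |
| $\varepsilon\le\mathrm{err}^*$ | $\varepsilon^{-1}(\varepsilon\,\mathrm{err}^*)^{-1/(2\gamma)}$ | $\mathrm{err}^*\cdot n_{\rm ran}$ |

At first, active learning improves the decay of the excess error from $n^{-\gamma/(\gamma+1)}$ to $n^{-\gamma}$. Below the Bayes error, both methods decay as $n^{-2\gamma/(2\gamma+1)}$ and the gain is $\Theta(1/\mathrm{err}^*)$. The effective dimension grows as a power of $1/\varepsilon$, so as $\varepsilon\to0$ no pool of size polynomial in $1/\varepsilon$ improves these rates.

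## 6. Discussion

Some limit on the pool is necessary when there is noise. Take Gaussian inputs and $W=S^{d-1}$, and keep only pool points of very large norm. Their directions are uniform, and their labels are noiseless with probability arbitrarily close to one. With a large enough pool, Lemma F.1 for $\beta=\infty$ then gives excess error $\varepsilon$ from $O(d\log(1/\varepsilon))$ labels. The area, however, is at least of order $\mathrm{err}^*d/\varepsilon$. We do not know whether the power $4$ in $L$ is needed.

Some condition on the inputs is also necessary. For general distributions, noiseless halfspaces in constant dimension can need $\Omega(1/\varepsilon)$ labels (Dasgupta, 2004), while a passive learner makes only $O(\log(1/\varepsilon))$ mistakes.

We do not treat misspecified labels, unknown $\beta$, or running time. Batched sampling is also left open. The area law suggests that, for sufficiently homogeneous classes, $k$ batches should cost the best $k$-step upper Riemann sum of the passive learning curve. The case $k=1$ corresponds to the conjecture of Mussmann & Dasgupta (2022) that non-adaptive designs do no better than random sampling.

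## 7. Conclusion

For noiseless or well-specified logistic labels, log-concave or spherical inputs, and pools in the range described above, active learning over any connected class of directions costs as many labels as passive learning makes mistakes, up to constants. Exponential savings, improved exponents and the inverse Bayes error all follow from this one identity. Which of them occurs depends on the shape of the passive learning curve.

# Appendix

Appendix A contains the geometric lemmas and Appendix B the information bounds. Appendices C and D prove the two lower bounds. Appendices E and F prove the two upper bounds.

## A. General lemmas

For orthonormal $e_1,e_2,e_3$, the density $p$ of $(e_1\cdot x,e_2\cdot x,e_3\cdot x)$ satisfies

$$c\,\mathbf 1[\|z\|\le1/9]\le p(z)\le Ce^{-c\|z\|}.\tag{3}$$

For isotropic log-concave inputs, see Lovász & Vempala (2007) and Balcan & Long (2013). On the sphere, $p(z)=\kappa_d(1-\|z\|^2/d)^{(d-5)/2}$ for $\|z\|^2<d$, with $\kappa_d\asymp1$, and (3) follows.

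By integration, marginals of dimension one and two obey the same upper bound, and

$$D(|u\cdot x|\le s)\asymp s\qquad\text{for unit }u\text{ and }0<s\le4.\tag{4}$$

We write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws, $h$ for Hellinger distance, and $P_w$ for the law of $(x,y)$.

### A.1. A region where two targets differ

**Lemma A.1.** *Let $w,w',u$ be unit vectors, $\delta=\|w-w'\|>0$, and $0<s\le2$. There is a set $G$ with $D(G)\ge cs$ on which $|u\cdot x|\le s+\|u-w\|$ and:*

*(i) if $s\le\delta$, then $w\cdot x\ge s/400$ and $w'\cdot x\le-s/400$;*

*(ii) if $\delta\le s\le1$, then $|w\cdot x|,|w'\cdot x|\le s$ and $(w-w')\cdot x\ge\delta/60$.*

*Proof.* Choose orthonormal $e_1,e_2,e_3$ whose span contains $u$, with $w=e_1$ and $w'=e_1\cos\phi-e_2\sin\phi$ for some $\phi\in(0,\pi]$. In these coordinates let

$$G=\{s/400\le x_1\le s/200,\ \ 1/40\le x_2\le1/20,\ \ |x_3|\le1/20\}.$$

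On $G$ the three coordinates have norm below $1/9$. So (3) gives $D(G)\ge cs$, and $|u\cdot x|\le|x_1|+\|u-w\|$.

If $\phi\le\pi/2$, then $\delta/\sqrt2\le\sin\phi\le\delta$, so $\delta/60\le x_2\sin\phi\le\delta/20$. This gives (i) in that case. It also gives (ii), since $\delta\le1$ forces $\phi\le\pi/3$. If $\phi>\pi/2$, then $w'\cdot x\le-(s/400)(|\cos\phi|+\sin\phi)\le-s/400$. ∎

### A.2. Bayes error and excess error

*Proof of Lemma 4.1.* For $\beta<\infty$, the Bayes error is $\mathbb E\,\sigma(-\beta|w\cdot x|)$. It is at most $C\int e^{-\beta|z|}dz\le C\eta$. It is at least $\sigma(-1)D(|w\cdot x|\le\eta)\ge c\eta$. For $\beta=\infty$ both sides vanish. ∎

*Proof of Lemma 4.2.* We use

$$\mathrm{exc}_w(f)=\mathbb E\big[\,|2p_w(x)-1|\ \mathbf 1[f(x)\ne\mathrm{sign}(w\cdot x)]\,\big].$$

Let $\delta=\|w-w'\|$. The upper bound is trivial for $\delta>1$. For $\delta\le1$, in the coordinates above, $w$ and $w'$ disagree only where $|x_1|\le2\delta|x_2|$. There $|2p_w-1|\le\min(1,\beta\delta)(1+2|x_2|)$. Integrating against the density bound gives $C\delta\min(1,\beta\delta)=Cg(\delta)$.

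For the lower bound, apply Lemma A.1(i) with $s=\delta$. At each point of $G$, the classifier $f$ disagrees with $w$ or with $w'$. Both $|2p_w-1|$ and $|2p_{w'}-1|$ are at least $c\min(1,\beta\delta)$ there. ∎

### A.3. A common reference for nearby targets

**Lemma A.2.** *Let $u$ be a unit vector and $r>0$. There is a function $q:\mathbb R^d\to(0,1)$ such that, for every unit $w$ with $\|w-u\|\le r$, the function $K_w(x)=\mathrm{kl}(p_w(x),q(x))$ satisfies*

$$\mathbb EK_w\le Cg(r).$$

*If $r\le\eta$, then for every $a\ge0$,*

$$\mathbb E\big(K_w-C\beta^2r^2(1+a^2)\big)_+\le Cg(r)e^{-ca}.$$

*Proof.* For $r>1$ take $q=1/2$. Otherwise put $s=\max(r,\eta)\le1$, $z=u\cdot x$ and $q=\sigma(z/s)$.

Let $\delta=\|w-u\|$. Then $w\cdot x=(1-\delta^2/2)z+\delta'\zeta$, where $0\le\delta'\le\delta$ and $\zeta$ is the coordinate of $x$ along a unit vector orthogonal to $u$. Set

$$\xi=\Big(\frac{|z|}{2s}-|\zeta|\Big)_+ .$$

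We have $|z|/s\le2\xi+2|\zeta|$. When $\xi>0$, the numbers $z$ and $w\cdot x$ have the same sign, and both have magnitude at least $s\xi$.

Suppose $r\le\eta$, so that $s=\eta$. The two logits $w\cdot x/s$ and $z/s$ differ by at most $(r/s)(|z|+|\zeta|)$. Between them, $\sigma'\le e^{-\xi}$. Taylor's theorem gives $K_w\le(r/s)^2(2\xi+3|\zeta|)^2e^{-\xi}$.

Suppose $r>\eta$, so that $s=r$. Then $\Pr(yz<0\mid x)\le e^{-\xi}$. Bounding the divergence by the cross-entropy gives $K_w\le e^{-|z|/s}+(|z|/s)e^{-\xi}$.

In both cases

$$K_w\le C(r/s)^2(1+\zeta^2)e^{-\xi/2}.$$

Now $\int e^{-\xi/2}dz\le Cs(1+|\zeta|)$, and $(z,\zeta)$ has density at most $Ce^{-c|\zeta|}$. Hence

$$\mathbb E\big[K_w\mathbf 1[|\zeta|\ge a]\big]\le C(r^2/s)e^{-ca}=Cg(r)e^{-ca}.$$

Taking $a=0$ proves the first claim. The second follows because $K_w\le C(r/s)^2(1+a^2)$ when $|\zeta|<a$. ∎

Apply the lemma with $u=w'$ and $r=\|w-w'\|$, to both $w$ and $w'$. Squared Hellinger distance is at most the divergence, so the triangle inequality gives

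$$c\,\mathbb E(p_w-p_{w'})^2\le h^2(P_w,P_{w'})\le Cg(\|w-w'\|).\tag{5}$$

The first inequality in (5) holds for any input distribution.

### A.4. From local to global entropy

**Lemma A.3.** *$H(V,r)\le\sum_{j\ge0}H_{\rm loc}(V,2^jr)$. The terms with $2^jr\ge\mathrm{diam}\,V$ vanish.*

*Proof.* Let $S\subseteq V$ be $r$-separated, and let $S'$ be a maximal $2r$-separated subset of $S$. The closed balls of radius $2r$ around the points of $S'$ cover $S$. Each contains at most $e^{H_{\rm loc}(V,r)}$ points of $S$. Thus $H(V,r)\le H_{\rm loc}(V,r)+H(V,2r)$, and we iterate. ∎

## B. Lower bound setup and lemmas

### B.1. Fano's inequality

By Lemma 4.2 there is $c_0\in(0,1)$ such that no classifier has excess error at most $c_0g(r)$ for two targets more than $r$ apart.

**Lemma B.1.** *Let $S$ be $r$-separated. Suppose that for each target in $S$, an algorithm has excess error at most $c_0g(r)$ with probability at least $2/3$. Under the uniform prior on $S$, the mutual information between the target and what the algorithm sees is at least $c\log|S|$.*

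*Proof.* The output identifies the target with probability at least $2/3$. For $|S|\ge2$, Fano's inequality bounds the information below by $\mathrm{kl}(2/3,1/|S|)\ge c\log|S|$. ∎

### B.2. The cost of selection

A *history* is a finite sequence of labeled inputs. Let $\tau_t$ be the history of an adaptive algorithm after $t$ queries, and let $x_t$ be its $t$-th query.

**Lemma B.2.** *For each history $\tau$, let $\varphi_\tau$ be a function with $\mathbb E_{x\sim D}\,e^{\varphi_\tau(x)}\le e^b$. Any algorithm that labels $n$ points from a pool of size $N$ satisfies*

$$\mathbb E\sum_{t=1}^n\varphi_{\tau_{t-1}}(x_t)\le n\big(b+\log(2N)\big).$$

*Proof.* Fix a sequence of $n$ distinct pool indices and $n$ labels, and form the corresponding sum. The pool points are independent, so its exponential has expectation at most $e^{nb}$. There are at most $(2N)^n$ such sequences. The algorithm's sum is at most the logarithm of the total of their exponentials. Jensen's inequality finishes the proof. ∎

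### B.3. Proof of Lemma 4.3

Let $u$ be the fixed unit vector. Condition on the algorithm's random seed, and assume without loss of generality that it uses exactly $n$ labels.

Given the pool and the earlier labels, the posterior before query $t$ is the prior times the likelihood of $\tau_{t-1}$, normalized. It is therefore a function of $\tau_{t-1}$ alone. Under this posterior, define

$$\Sigma_t=\mathrm{Cov}(w),\qquad \bar p_t=\mathbb E\,p_w(x_t),\qquad v_t=\mathrm{Cov}(w,p_w(x_t)),\qquad I_t=\mathbb E\,\mathrm{kl}(p_w(x_t),\bar p_t).$$

Then $\mathrm{tr}\,\Sigma_t\le\theta^2$. By the chain rule, $I=\sum_t\mathbb EI_t$.

**Step 1: information and movement of the mean.** Let $w'$ be an independent posterior draw. Convexity of $\mathrm{kl}$ and symmetrization give

$$I_t\le\mathbb E\,\mathrm{kl}(p_w(x_t),p_{w'}(x_t))=\tfrac12\mathbb E\big[(p_w(x_t)-p_{w'}(x_t))\,\beta(w-w')\cdot x_t\big]=\beta\,x_t\cdot v_t.\tag{6}$$

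The label moves the posterior mean by $v_t/\bar p_t$ or by $-v_t/(1-\bar p_t)$. The expected squared move is $\|v_t\|^2/(\bar p_t(1-\bar p_t))\ge4\|v_t\|^2$. The posterior means form a martingale, so

$$\sum_t\mathbb E\|v_t\|^2\le\theta^2/4.\tag{7}$$

**Step 2: splitting the query.** Put

$$\lambda=\theta^2/L,\qquad B_t=\Sigma_t(\Sigma_t+\lambda\,\mathrm{Id})^{-1},\qquad q_t=x_t^\top B_tx_t .$$

Comparing eigenvalues shows that

$$0\preceq B_t\preceq \mathrm{Id},\qquad B_t\preceq\Sigma_t/\lambda,\qquad \mathrm{tr}\,B_t\le L,\qquad(\mathrm{Id}-B_t)\Sigma_t(\mathrm{Id}-B_t)\preceq\lambda B_t.$$

Pinsker's inequality gives $\mathrm{Var}(p_w(x_t))\le I_t/2$. Write $x_t=B_tx_t+(\mathrm{Id}-B_t)x_t$ in (6). Applying Cauchy–Schwarz to each part,

$$I_t\le\beta\sqrt{q_t}\,\|v_t\|+\beta\sqrt{\lambda q_tI_t/2}\le\beta\sqrt{q_t}\,\|v_t\|+\frac{I_t}2+\frac{\beta^2\lambda q_t}4 .$$

Let $Q=\sum_t\mathbb Eq_t$. Rearranging, summing and using (7),

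$$I\le\beta\theta\sqrt Q+\frac{\beta^2\theta^2}{2L}\,Q .$$

It remains to show that $Q\le CnL$.

**Step 3: the sphere and the Gaussian.** For synthesized queries, $q_t\le\|x_t\|^2=d=L$.

For pools, both distributions satisfy $\mathbb Ee^{a\cdot x}\le e^{\|a\|^2/2}$. Let $Z$ be an independent standard Gaussian vector. For a fixed matrix $0\preceq B\preceq\mathrm{Id}$,

$$\mathbb Ee^{x^\top Bx/4}=\mathbb Ee^{Z\cdot B^{1/2}x/\sqrt2}\le\mathbb Ee^{Z^\top BZ/4}=\det(\mathrm{Id}-B/2)^{-1/2}\le e^{\mathrm{tr}B/2}.$$

Lemma B.2 gives $Q\le4n(L/2+\log(2N))=6nL$.

**Step 4: other log-concave inputs.** Put $\ell=\log(2N)$, so that $L=\ell^4$. Paouris' inequality (see Adamczak et al., 2014) states that every log-concave random vector $X$ satisfies, for $k\ge1$,

$$(\mathbb E\|X\|^k)^{1/k}\le C\Big(\mathbb E\|X\|+\sup_{\|a\|\le1}(\mathbb E|a\cdot X|^k)^{1/k}\Big).$$

Take $X=B^{1/2}x$ for a fixed $B$ with $0\preceq B\preceq\mathrm{Id}$ and $\mathrm{tr}B\le L$. The right side is at most $C(\sqrt L+k)$. By Markov's inequality, $\mathbb E\exp\big(c(\|X\|-C\sqrt L)_+\big)\le2$. So $U_t=(\sqrt{q_t}-C\sqrt L)_+$ satisfies $\sum_t\mathbb EU_t\le Cn\ell$, by Lemma B.2.

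To control $U_t^2$, let $Y$ be the maximum of $(x\cdot(w-u))^2$ over the pool. Since $q_t\le x_t^\top\Sigma_tx_t/\lambda$, the value $q_t$ is at most the posterior expectation of $Y/\lambda$. Put $b=C'\ell\sqrt L$ with $C'$ large. The target is independent of the pool, and one-dimensional marginals have exponential tails. Jensen's inequality and a sum over the $N$ pool points therefore give

$$\mathbb E(q_t-b^2)_+\le\mathbb E(Y/\lambda-b^2)_+\le CL .$$

Since $U_t^2\le q_t$, we have $U_t^2\le2bU_t+(q_t-b^2)_+$. Also $q_t\le CL+2U_t^2$. Therefore $Q\le Cn(L+b\ell)\le CnL$. ∎

## C. Adaptive lower bound

*Proof of Theorem 4.4.* Put $\varepsilon'=\varepsilon/c_0$. Lemma B.1 applies to every $s$-separated subset of $W$ with $s\ge r_{\varepsilon'}$. Since $n$ labels carry at most $n\log2$ nats,

$$H(r_{\varepsilon'})\le Cn.\tag{8}$$

If $\eta=0$ we are done. Otherwise we must bound $\eta H_{\rm loc}(s)/g(s)$ for $s\ge r_{\varepsilon'}$.

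If $4s>\eta$, then $g(s)\ge\eta/16$. The quantity is then at most $16H(r_{\varepsilon'})\le Cn$.

If $4s\le\eta$, the quantity equals $H_{\rm loc}(s)/(\beta^2s^2)$. Put the uniform prior on a set attaining $H_{\rm loc}(s)$. This set lies within $4s$ of any one of its points $u$. By Lemma B.1, $I\ge cH_{\rm loc}(s)$.

**Bound (1).** Use Lemma A.2 with $r=4s$. By the chain rule, $I$ is at most the expected sum of $K_w$ over the queried points. Bound each term by the threshold in Lemma A.2 plus its overshoot, and sum the overshoots over the whole pool. This gives

$$I\le C\beta^2s^2\big(n(1+a^2)+N\eta e^{-ca}\big).$$

With $a=c^{-1}\log(e+N\eta/n)$, we get $H_{\rm loc}(s)/(\beta^2s^2)\le Cn\log^2(e+N\eta/n)$. Together with (8) and Lemma 4.1, this proves (1).

**Bound (2).** Choose $s\ge r_{\varepsilon'}$ with $H_{\rm loc}(s)/g(s)\ge T(\varepsilon')/2$. Then $H_{\rm loc}(s)\ge\varepsilon T(\varepsilon')/2$. The case $4s>\eta$ was handled above. If $4s\le\eta$, Lemma 4.3 with $\theta=4s$ gives

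$$H_{\rm loc}(s)\le C\big(\beta^2s^2n+\beta s\sqrt{nL}\big).$$

One of the two terms is at least half of their sum. In either case,

$$\frac{H_{\rm loc}(s)}{\beta^2s^2}\le Cn\Big(1+\frac L{H_{\rm loc}(s)}\Big)\le Cn\Big(1+\frac{L}{\varepsilon T(\varepsilon')}\Big).$$

Together with (8), this proves (2). ∎

## D. Random sampling lower bounds

**Lemma D.1.** *Suppose that for each $w\in V$, an algorithm using at most $t$ random labels has excess error at most $c_0g(r)$ with probability at least $2/3$. Then $H_{\rm loc}(V,r)\le C_0\,t\,g(r)$.*

*Proof.* Put the uniform prior on a set attaining $H_{\rm loc}(V,r)$. By Lemma A.2, the information in the sample is at most $Ct\,g(4r)\le16Ct\,g(r)$. Now apply Lemma B.1. ∎

*Proof of Theorem 4.5.* Put $\varepsilon'=\varepsilon/c_0$ and $r=r_{\varepsilon'}$. Lemma D.1 gives $T(\varepsilon')\le C_0n_{\rm ran}(\varepsilon)$. Every classifier has error at least $c\eta$, so

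$$\eta T(\varepsilon')\le C\eta\,n_{\rm ran}(\varepsilon)\le CA(\varepsilon).$$

It remains to bound $H(r)$.

Fix $m>A(\varepsilon)$ and a passive learner $f_0,\dots,f_n$ such that $f_n$ is $\varepsilon$-accurate and the area is at most $m$ for every target. Let $s_j=2^jr$, for $0\le j<\Lambda$, be the dyadic scales smaller than $\mathrm{diam}\,W$. Then $\Lambda\le C\log(2/\varepsilon)$. If $\Lambda=0$ then $H(r)=0$, so assume $\Lambda\ge1$.

**Step 1: the profile of a target.** Put $t_j=1/(2C_0g(s_j))$. For an integer $k\ge0$, let $\mathcal L_{j,k}$ be the algorithm that draws $t$ uniformly from $\{0,\dots,\lfloor(k+1)t_j\rfloor\}$ and returns $f_{\min(t,n)}$. Say that it *works* for $w$ if its excess error is at most $c_0g(s_j)$ with probability at least $2/3$. Let $k_j(w)$ be the least $k$ for which it works. We call $(k_j(w))_{j<\Lambda}$ the profile of $w$.

**Step 2: profiles have small sum.** Let

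$$F_j(w)=\sum_{t<n}\Pr\big(\mathrm{exc}_w(f_t)>c_0g(s_j)\big).$$

Suppose $\mathcal L_{j,k}$ does not work for $w$, and put $b=\lfloor(k+1)t_j\rfloor+1$. Since $c_0g(s_j)\ge\varepsilon$, the classifier $f_n$ exceeds the threshold with probability at most $1/4$. Hence $b/3<F_j(w)+b/4$, which gives $(k+1)t_j<12F_j(w)$. It follows that

$$k_j(w)\le24C_0\,g(s_j)F_j(w).$$

The numbers $g(s_j)$ at least double with $j$. So for any $a\ge0$, the sum of those $c_0g(s_j)$ that are below $a$ is at most $2a$. Applying this to $a=\mathrm{exc}_w(f_t)$ and summing over $t<n$ yields

$$\sum_jk_j(w)\le K:=48C_0m/c_0 .$$

**Step 3: targets with the same profile have small entropy.** Let $V$ be the set of targets with a given profile $(k_j)$. Lemma D.1, applied to $\mathcal L_{j,k_j}$, gives $H_{\rm loc}(V,s_j)\le(k_j+1)/2$. A nonzero entropy is at least $\log2>1/2$. So $H_{\rm loc}(V,s_j)\le k_j$ in all cases, including $k_j=0$. By Lemma A.3, $H(V,r)\le K$.

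**Step 4: counting profiles.** There are at most $\binom{\lfloor K\rfloor+\Lambda}{\Lambda}\le(e(1+\Lambda/K))^K$ profiles. Therefore

$$H(r)\le K\big(2+\log(1+\Lambda/K)\big)\le2K+\Lambda.\tag{9}$$

Letting $m\downarrow A(\varepsilon)$ proves the bound for general $W$.

Now let $W$ be connected. It has two points at some distance $\delta>2^{\Lambda-1}r$. The distance to the first point takes every value in $[0,\delta]$ on $W$. Choosing $2^{\Lambda-1}+1$ equally spaced values gives an $r$-separated set of that size, so $\Lambda\le3H(r)$. By (9), the ratio $a=H(r)/K$ satisfies $a\le2+\log(1+3a)$, which forces $a\le5$. Hence $H(r)\le CA(\varepsilon)$. ∎

## E. Random sampling upper bounds

We use the robust tests of Le Cam and Birgé (see Birgé, 2006). For any laws $P,P'$ and any $n$, there is a test between them on $n$ i.i.d. observations with the following property. If the true law is within Hellinger distance $h(P,P')/4$ of one of the two, the test selects the other with probability at most $\exp(-cn\,h^2(P,P'))$.

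The next lemma is their standard argument, arranged so that no additive term appears.

**Lemma E.1.** *Let $V\subseteq W$ be nonempty and $a>0$. Let $(Q_w)_{w\in V}$ be laws with $h^2(Q_w,Q_{w'})\asymp a\,g(\|w-w'\|)$. From $n=\lceil C\,T(V,\varepsilon)/a\rceil$ draws of $Q_w$, one can find $\hat w$ such that $\mathrm{exc}_w(\hat w)\le C\varepsilon$ with probability at least $15/16$.*

*Proof.* Put $r=r_\varepsilon$ and $T=T(V,\varepsilon)$. Let $S$ be a maximal $r$-separated subset of $V$. Run the test on every pair in $S$. Score each point by its largest distance to a point that beat it, or zero if none did. Return a point $\hat w$ of least score.

Let $u\in S$ be within $r$ of $w$. Choose a constant $i_0$ so large that $\|u'-u\|\ge2^{i_0}r$ implies $h(Q_w,Q_u)\le h(Q_u,Q_{u'})/4$. If $u$ beats every such $u'$, then $\|\hat w-u\|<2^{i_0}r$. Lemma 4.2 then gives $\mathrm{exc}_w(\hat w)\le C\varepsilon$.

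To bound the probability that this fails, let $b_i=8T\,g(2^ir)$. By Lemma A.3, the logarithm of the number of points of $S$ at distance less than $2^{i+1}r$ from $u$ is at most

$$\sum_{j=0}^{i+1}T\,g(2^jr)\le b_i .$$

Consider the shell $2^ir\le\|u'-u\|<2^{i+1}r$, for $i\ge i_0$. If it meets $S$, then $b_i\ge\log2$. The probability that some point in it beats $u$ is at most $\exp(b_i-cna\,g(2^ir))$. This is at most $e^{-6b_i}$ when the constant in $n$ is large enough. Since $b_{i+1}\ge2b_i$, the sum over the shells that meet $S$ is below $1/16$. ∎

*Proof of Theorem 4.6.* Let $\delta=\|w-w'\|$. If $\delta\ge\eta$, Lemma A.1(i) with $s=\delta$ gives $|p_w-p_{w'}|\ge c$ on a set of mass $c\delta$. If $\delta<\eta$, Lemma A.1(ii) with $s=\eta$ gives $|p_w-p_{w'}|\ge c\beta\delta$ on a set of mass $c\eta$. With (5), this shows $h^2(P_w,P_{w'})\asymp g(\delta)$.

Lemma E.1 with $a=1$ gives a $C\varepsilon$-accurate $f_n$ with $n\le CT(\varepsilon)$. Rounding up is harmless, because $T(\varepsilon)$ is zero or at least $(\log2)/2$.

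For $t<n$, let $f_t$ be the Weighted Majority classifier over a maximal $r_\varepsilon$-separated set $S\subseteq W$. On any sequence, this algorithm makes at most $C(\log|S|+m^*)$ mistakes, where $m^*$ is the number made by the best member of $S$ (Littlestone & Warmuth, 1994). By Lemmas 4.1 and 4.2, $\mathbb Em^*\le Cn(\eta+\varepsilon)$. Hence

$$A(C\varepsilon)\le C\big(H(r_\varepsilon)+\eta T(\varepsilon)+\varepsilon T(\varepsilon)\big).$$

Finally $\varepsilon T(\varepsilon)\le H(r_\varepsilon)$, because $g(s)\ge\varepsilon$ and $H_{\rm loc}(s)\le H(r_\varepsilon)$ for all $s\ge r_\varepsilon$. ∎

## F. Adaptive upper bound

### F.1. Locating the target

**Lemma F.1.** *There is a universal $c_1\in(0,1)$ such that the following holds for all $r\in(0,1]$ with $r\ge\eta$. Some adaptive algorithm uses $n\le CH(c_1r)$ labels and at most $Cn/r$ pool points, and returns $u\in W$ with $\Pr(\|u-w\|\le2r)\ge7/8$ for every $w\in W$.*

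*Proof.* If $H(c_1r)=0$, return any point of $W$. Otherwise, first let $w$ be drawn from a prior on a finite set $W'\subseteq W$. Run steps 1 and 2 of Algorithm 1 on an unlimited stream of inputs.

Assign each point of $W'$ to a nearest point of a fixed maximal $c_1r$-separated subset of $W'$. Let $J$ be the point assigned to $w$. Then $\|J-w\|\le c_1r$, and the Shannon entropy of $J$ is at most $H(c_1r)$.

**Step 1: every query gives constant information about $J$.** Condition on a history with $R>r$. The next query $x$ is distributed as $D$ conditioned on $|u\cdot x|\le2R$, independently of $w$. Let $\|\cdot\|_*$ be the $L^2$ norm for this distribution.

Draw $w,w'$ independently from the posterior. By minimality of $R$, the ball of radius $R/2$ around $w$ has mass below $31/32$. So with probability at least $\frac{31}{32}\cdot\frac1{32}$,

$$\|w-u\|\le R\qquad\text{and}\qquad\|w-w'\|>R/2 .$$

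On this event apply Lemma A.1(i) with $s=R/2\ge\eta/2$. The set $G$ lies in the band. By (4), it has conditional probability at least $c$. On $G$ we have $p_w\ge\sigma(1/800)$ and $p_{w'}\le1/2$. Hence $\|p_w-p_{w'}\|_*\ge c_2$, where $c_2$ does not depend on $c_1$.

On the other hand, (4) and (5) give

$$\|p_w-p_J\|_*^2\le Cg(c_1r)/R\le Cc_1 .$$

Let $\bar p_J$ be the posterior average of $p_w$ given $J$. By the triangle inequality, $\|p_w-\bar p_J\|_*\le2\sqrt{Cc_1}$. Fix $c_1$ so that this is at most $c_2/4$. Then, on the event above, $\|\bar p_J-\bar p_{J'}\|_*\ge c_2/2$, where $J'$ is the point assigned to $w'$. Pinsker's inequality now gives

$$I(J;y\mid x)\ge2\,\mathbb E_x\mathrm{Var}(\bar p_J(x))=\mathbb E\|\bar p_J-\bar p_{J'}\|_*^2\ge c_3 .$$

**Step 2: budgets.** Each query lowers the posterior entropy of $J$ by at least $c_3$ in conditional expectation. So the expected number of queries is at most $H(c_1r)/c_3$. Allow $n=\lceil32H(c_1r)/c_3\rceil$ queries. This budget is exceeded with probability at most $1/32$.

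By (4), each query consumes at most $C/r$ stream points in expectation. A pool of $N=\lceil32Cn/r\rceil$ points is therefore exhausted within $n$ queries with probability at most $1/32$. If either budget runs out, return an arbitrary point of $W'$.

When the search stops, the posterior probability that $\|w-u\|\le r$ is at least $31/32$. So the truncated search finds such a $u$ with probability at least $29/32$ under the prior. The budgets $n$ and $N$ depend on neither $W'$ nor the prior.

**Step 3: removing the prior.** Each prior gives a truncated search, and hence a vector of success probabilities indexed by $W'$. Suppose the convex hull of these vectors missed the open orthant in which all coordinates exceed $57/64$. A separating hyperplane would then give a prior under which every search has average success at most $57/64$. This contradicts Step 2. So some finite mixture of searches succeeds with probability above $57/64$ for every $w\in W'$.

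Finally, take $W'$ to be a finite $\delta$-net of $W$. By (5), moving the target by at most $\delta$ changes the law of the fully labeled pool by at most $CN\sqrt{g(\delta)}$ in total variation. Choose $\delta\le r$ so that this is at most $1/64$. ∎

### F.2. Putting it together

*Proof of Theorem 4.7.* Put $\varepsilon_1=\varepsilon/c_1^2$. If $\varepsilon_1>1$, no labels are needed. Otherwise apply Lemma F.1 with $r=\max(\varepsilon_1,\eta)$. Since $r\ge r_{\varepsilon_1}\ge r_\varepsilon/c_1$, this uses at most $CH(r_\varepsilon)$ labels.

If $\varepsilon_1\ge\eta$, then with probability at least $7/8$ the output has excess error at most $Cg(2\varepsilon_1)\le C\varepsilon$.

If $\varepsilon_1<\eta$, then $r=\eta$. Let $V=\{w'\in W:\|w'-u\|\le2\eta\}$, which contains the target with probability at least $7/8$. Let $Q_w$ be the law $P_w$ conditioned on $|u\cdot x|\le3\eta$. We claim that for $w,w'\in V$ at distance $\delta$,

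$$h^2(Q_w,Q_{w'})\asymp g(\delta)/\eta .$$

The upper bound follows from (4) and (5). For the lower bound, apply Lemma A.1 with $s=\eta$. The set $G$ lies in the band and has conditional probability at least $c$. If $\delta\le\eta$, part (ii) gives $h^2\ge c\beta^2\delta^2=cg(\delta)/\eta$. If $\eta<\delta\le4\eta$, part (i) gives $h^2\ge c$, and $g(\delta)/\eta\le4$.

Apply Lemma E.1 with $a=1/\eta$ to fresh pool points in the band. It uses at most $C\eta T(V,\varepsilon)\le C\eta T(\varepsilon)$ labels. Rounding up is again harmless, since $T(V,\varepsilon)$ is zero or at least $(\log2)/(4\eta)$. By Markov's inequality, $C/\eta$ pool points per label suffice with probability at least $15/16$. The total failure probability is at most $\frac18+\frac1{16}+\frac1{16}=\frac14$.

In both cases the label budget is at most $C\Gamma(\varepsilon)$. The pool needs at most $C/r\le C'/(\mathrm{err}^*+\varepsilon)$ points for each label in the budget. ∎
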